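\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amsfonts}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title[Column symmetries and linear functions]{Stein's method, column symmetries, and linear functions on the orthogonal groups}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Let $n\geq 2$, let $A$ be a real $n\times n$ matrix with $\Tr(AA^t)=n$, and let $O$ be a Haar distributed orthogonal matrix. Fulman and R\"ollin proved that $\Tr(AO)$ is within $\frac{2\sqrt2}{n-1}$ of a standard normal in total variation. We give a short, self-contained proof, which yields the bound $\frac{\sqrt2}{n-1}$. Apart from Stein's equation, it uses only the fact that one can negate, permute and rotate the columns of $AO$ without changing its law.
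\end{abstract}

\maketitle

\section{Introduction}\label{intro}

Throughout, $n\geq2$, the matrix $O$ is Haar distributed on the orthogonal group $O(n,\mathbb{R})$, and $A$ is a deterministic real $n\times n$ matrix with $\Tr(AA^t)=n$. Put $W=\Tr(AO)$ and let $Z$ be standard normal. D'Aristotile, Diaconis and Newman \cite{DDN} showed that $W$ is asymptotically normal, uniformly in $A$. Meckes \cite{Me} bounded the total variation distance $d_{TV}(W,Z)$ by $\frac{2\sqrt3}{n-1}$, and Fulman and R\"ollin \cite{FR} lowered this to $\frac{2\sqrt2}{n-1}$. The purpose of this note is to give an elementary proof of their theorem, in the form
\[ d_{TV}(W,Z)\leq\frac{\sqrt2}{n-1}. \]

Two special cases are older. When $A$ has rank one, $W$ is distributed as a coordinate of a uniform point on the sphere of radius $\sqrt n$. This case goes back to Borel \cite{B}, and the work of Diaconis and Freedman \cite{DF} shows that the order $1/n$ cannot be improved for it. When $A=I$ the convergence is far faster, by results of Stein \cite{St2} and Johansson \cite{J}.

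The proofs in \cite{Me} and \cite{FR} both have two main steps, and so does ours. The first is a Stein identity for $W$ whose error term involves $T=\Tr((AO)^2)$. Meckes, developing an idea of \cite{St2}, reaches it through an exchangeable pair built from a small rotation in a random plane. Fulman and R\"ollin build their pair from the heat kernel. Both then need moment estimates for the increments of the pair and a passage to the limit. Such identities hold for Laplace eigenfunctions in general \cite{Me2}, and Ledoux \cite[Proposition 1]{Le}, following Nourdin and Peccati \cite{NP}, derives them by integration by parts; see also Grzybowski and Meckes \cite{GM}. Our first step is this integration by parts, carried out by hand in each coordinate plane, so that no Laplacian has to be introduced.

The second step is a bound on $\Var(T)$, which the general theorems leave to be supplied. The earlier proofs diagonalize $A$ and compute this variance as a function of the singular values. Meckes uses the explicit fourth moments of the entries of $O$. Fulman and R\"ollin use zonal polynomials and the characters of $S_4$, and then optimize over the singular values. We avoid this computation by working with the columns of $AO$ instead of the entries of $O$. If $L_1,\dots,L_n$ are the squared lengths of these columns, then symmetry alone gives
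\[ \ee[T^2]=3\,\ee[L_1L_2]. \]
The $L_j$ are exchangeable and add up to $n$, so $\ee[L_1L_2]\leq1$, and the variance bound follows. The use of signs, permutations and plane rotations to relate Haar moments is standard (see \cite[Section 4.2]{HP} and \cite[Chapter 2]{Me3}). The point here is that, when they are applied to $AO$, no fourth moment has to be evaluated and $A$ never has to be diagonalized.

The statements of Lemmas \ref{identity} and \ref{variance} below are essentially Lemmas 4.5 and 4.3 of \cite{FR}; our contribution is to their proofs. The gain of a factor $2$ in the final constant comes from a sharper bound on the solution of Stein's equation. That bound is not new either: the resulting total variation inequality appears, for example, in Chen and Poly \cite[(6.5)]{CP}, and see also Rapin and Swan \cite{RS}. We include its proof, and none of the cited results is used in the argument.

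Section \ref{columns} records the symmetries of $AO$, and Section \ref{stein} treats Stein's equation. Section \ref{main} carries out the two steps above and deduces the theorem.

\section{Column symmetries and the orthogonal group}\label{columns}

Write $M=AO=(m_{ij})$. Since $MM^t=AA^t$,
\begin{equation}\label{norm}
\sum_{i,j}m_{ij}^2=n.
\end{equation}
By the invariance of Haar measure, $MQ$ has the same law as $M$ for each fixed orthogonal $Q$. We use three kinds of $Q$.

\emph{Signs.} Negating a column preserves the law of $M$. So a product of entries of $M$ has mean zero if some column index occurs in it an odd number of times.

\emph{Permutations.} The mean of a product of entries of $M$ is unchanged when a permutation is applied to the column indices, the row indices being left alone.

\emph{Rotations.} For $i\neq j$, let $M_\theta$ be obtained from $M$ by replacing its columns $c_i$ and $c_j$ by
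\[ c_i\cos\theta+c_j\sin\theta \qquad\text{and}\qquad c_j\cos\theta-c_i\sin\theta. \]
For a $C^1$ function $F$ of the entries, put $D_{ij}F=\frac{d}{d\theta}F(M_\theta)\big|_{\theta=0}$. Then $D_{ij}$ obeys the product and chain rules, annihilates the entries outside columns $i$ and $j$, and satisfies
\[ D_{ij}m_{ki}=m_{kj},\qquad D_{ij}m_{kj}=-m_{ki}\qquad(1\leq k\leq n). \]
The mean $\ee[F(M_\theta)]$ does not depend on $\theta$. As $M_\theta$ stays in the compact set defined by \eqref{norm}, we may differentiate under the expectation, and we obtain
\begin{equation}\label{parts}
\ee[D_{ij}F]=0.
\end{equation}

\section{Stein's equation}\label{stein}

The following lemma uses Stein's solution of his equation \cite{Stn}.

\begin{lemma}\label{solution}
Let $h:\mathbb{R}\to[0,1]$ be continuous and let $c=\ee h(Z)$. There is a $C^1$ function $f$ with $|f'|\leq1$ and
\begin{equation}\label{ode}
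f'(x)-xf(x)=h(x)-c\qquad\text{for all }x\in\mathbb{R}.
\end{equation}
\end{lemma}

\begin{proof}
Define
\[ f(x)=e^{x^2/2}\int_x^\infty(c-h(y))e^{-y^2/2}\,dy=-e^{x^2/2}\int_{-\infty}^x(c-h(y))e^{-y^2/2}\,dy. \]
The two expressions agree by the choice of $c$, and differentiation gives \eqref{ode}. Use the first for $x\geq0$ and the second for $x<0$. In both cases $xf(x)$ is the integral of $c-h$ against a nonnegative measure of total mass
\[ |x|e^{x^2/2}\int_{|x|}^\infty e^{-y^2/2}\,dy\leq e^{x^2/2}\int_{|x|}^\infty ye^{-y^2/2}\,dy=1. \]
The interval $[c-1,c]$ contains $0$ and all values of $c-h$, so it contains $xf(x)$. By \eqref{ode}, $h(x)-1\leq f'(x)\leq h(x)$.
\end{proof}

\section{Main results}\label{main}

In terms of the entries of $M$, we have $W=\sum_i m_{ii}$ and $T=\sum_{i,j}m_{ij}m_{ji}$. Lemma \ref{identity} is the Stein identity for $W$.

\begin{lemma}\label{identity}
For every $C^1$ function $f:\mathbb{R}\to\mathbb{R}$,
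\[ (n-1)\,\ee[Wf(W)]=\ee[(n-T)f'(W)]. \]
\end{lemma}

\begin{proof}
For $i<j$ we have $D_{ij}W=m_{ij}-m_{ji}$ and $D_{ij}(m_{ij}-m_{ji})=-m_{ii}-m_{jj}$. Thus \eqref{parts} with $F=(m_{ij}-m_{ji})f(W)$ reads
\[ \ee[(m_{ii}+m_{jj})f(W)]=\ee[(m_{ij}-m_{ji})^2f'(W)]. \]
Now sum over $i<j$. On the left, $\sum_{i<j}(m_{ii}+m_{jj})=(n-1)W$. On the right, $\sum_{i<j}(m_{ij}-m_{ji})^2=n-T$ by \eqref{norm}.
\end{proof}

Lemma \ref{variance} controls the error term.

\begin{lemma}\label{variance}
$\ee[(T-1)^2]\leq2$.
\end{lemma}

\begin{proof}
Let $L_j=\sum_i m_{ij}^2$. The $L_j$ are exchangeable with sum $n$, so $\ee[L_1]=1$ and
\[ n=\ee[L_1(L_1+\dots+L_n)]=\ee[L_1^2]+(n-1)\ee[L_1L_2]. \]
Since $\ee[L_1^2]\geq1$, it follows that $\ee[L_1L_2]\leq1$.

By signs and then permutations,
\[ \ee[T]=\sum_i\ee[m_{ii}^2]=\sum_i\ee[m_{i1}^2]=\ee[L_1]=1. \]
Likewise, a term $m_{ij}m_{ji}m_{kl}m_{lk}$ of $T^2$ has mean zero unless $i,j,k,l$ are equal in pairs. Hence
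\begin{align*}
\ee[T^2]&=\sum_i\ee[m_{ii}^4]+\sum_{i\neq j}\Bigl(\ee[m_{ii}^2m_{jj}^2]+2\,\ee[m_{ij}^2m_{ji}^2]\Bigr)\\
&=\sum_i\ee[m_{i1}^4]+3\sum_{i\neq j}\ee[m_{i1}^2m_{j2}^2].
\end{align*}
Finally, $D_{12}(m_{i1}^3m_{i2})=3m_{i1}^2m_{i2}^2-m_{i1}^4$, so \eqref{parts} gives $\ee[m_{i1}^4]=3\,\ee[m_{i1}^2m_{i2}^2]$. The first sum therefore supplies exactly the terms $i=j$ missing from the second, and
\[ \ee[T^2]=3\sum_{i,j}\ee[m_{i1}^2m_{j2}^2]=3\,\ee[L_1L_2]\leq3. \]
Thus $\ee[(T-1)^2]=\ee[T^2]-1\leq2$.
\end{proof}

The theorem of Fulman and R\"ollin follows, with half their constant.

\begin{theorem}
Let $n\geq2$, let $A$ be a real $n\times n$ matrix with $\Tr(AA^t)=n$, and let $O$ be Haar distributed on $O(n,\mathbb{R})$. Then $W=\Tr(AO)$ and a standard normal $Z$ satisfy
\[ d_{TV}(W,Z)=\sup_{B\text{ Borel}}|\pp(W\in B)-\pp(Z\in B)|\leq\frac{\sqrt2}{n-1}. \]
\end{theorem}

\begin{proof}
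By the regularity of Borel measures on $\mathbb{R}$, it suffices to bound $|\ee h(W)-\ee h(Z)|$ for continuous $h:\mathbb{R}\to[0,1]$. Take $f$ from Lemma \ref{solution}. By Lemma \ref{identity},
\[ \ee h(W)-\ee h(Z)=\ee[f'(W)-Wf(W)]=\frac{\ee[(T-1)f'(W)]}{n-1}. \]
Since $|f'|\leq1$, the Cauchy--Schwarz inequality and Lemma \ref{variance} bound the last numerator by $\sqrt2$ in absolute value.
\end{proof}

\end{document}
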